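# Distributed Iterative Thresholding on Undirected Graphs: Linear Convergence and Exact Support Detection from Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Distributed iterative Thresholding (DiT), the algorithm of Fosson, Matamoros, Antón-Haro and Magli for detecting the common support of $V$ jointly $k$-sparse signals in $\mathbb R^n$. Its support estimates were known to converge on regular graphs when $\tau_v\|A_v\|_2^2<1$, with no guarantee on their limit. We prove that the signal estimates themselves converge linearly to a local minimizer on every undirected graph when $\tau_v\|A_v\|_2^2\le1$, and that the constant $1$ is optimal. For Gaussian matrices and noise, a connected graph and an explicit tuning, we also prove that all nodes find the true signed support with high probability. For large $k$, about $2K\big(\sqrt{(\log n)/V}+\sqrt{\log kV}\big)^2$ measurements per node suffice, where $K$ bounds the ratio of a node's signal-plus-noise energy to its smallest squared non-zero entry. For equal magnitudes, bounded signal-to-noise ratio and large $k\le n/2$, this is within a constant factor of what any centralized estimator needs.

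***Index Terms***— Compressed sensing, joint sparsity, distributed algorithms, iterative thresholding, support recovery.

## 1. INTRODUCTION

A sensor that recovers a $k$-sparse signal through the Restricted Isometry Property (RIP) needs on the order of $k\log(n/k)$ measurements [1]. When $V$ sensors observe signals with one support, as in the Joint Sparsity Model 2 (JSM-2) [2], they can share this cost.

Several ways of doing so are known when a fusion center is available. The group Lasso divides the number of measurements per sensor by up to $V$ [3]. Averaging squared correlations works with fewer than $k$ measurements per sensor if $V$ is large [2, 4]. For a signal common to all sensors, a server can take a majority vote of thresholded correlations [5]. Without a fusion center, the guarantees for the greedy schemes of [6, 7] assume the RIP at each node.

The DiT algorithm [8] needs neither a fusion center nor the value of $k$, and its nodes exchange only support information. Theorem 1 of [8] states that, on a regular graph with $\tau_v\|A_v\|_2^2<1$, a cost functional is non-increasing and the support estimates converge. It does not address the convergence of the signal estimates or the correctness of the detected support. It also excludes the step size $\|A_v\|_2^{-2}$ used in the simulations of [8]. The later algorithm DJ-IST [9] has convergent signal estimates, but it forces the support to stabilize by capping the number of times an entry may be reactivated.

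In this paper we strengthen the theorem of [8] in two ways, without changing the algorithm. Theorem 1 gives linear convergence of the signal estimates for arbitrary data, on every undirected graph, under the optimal condition $\tau_v\|A_v\|_2^2\le1$. Theorem 2 concerns Gaussian data on a connected graph of diameter $D$. With enough measurements and a suitable tuning, all signs are correct with high probability from iteration $1+\lceil D/2\rceil$ on. To our knowledge, this is the first recovery guarantee for DiT, and it covers regimes in which no node has enough measurements for the RIP. Proposition 1 compares it with a lower bound for centralized recovery of the signed support. If the signs are not required and $V$ is large, the centralized methods of [2, 4] can use fewer measurements per node.

Our proofs build on the descent argument of [8], on energy functions for symmetric threshold networks [10], and on the reduction of hard thresholding to a linear iteration once its support is fixed [11]. The first iteration of DiT is correlation thresholding, analyzed for one sensor in [12]. The removal of false indices by intersecting support estimates appears in [13, 14].

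### 1.1. Notation

The functions $\mathbb 1(x)$, which indicates the non-zero entries, and $\operatorname{sgn}x$ act entrywise, with $\operatorname{sgn}0=0$. Unmarked norms are Euclidean or spectral. The columns of $A_v$ are $a_{v,j}$, and $A_{v,J}$ consists of those with $j\in J$.

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and has $V$ nodes. The neighborhood $\mathcal N_v$ contains $v$, and we set $d_v=|\mathcal N_v|$ and $d_{\max}=\max_v d_v$. For $u\in\mathbb R^{\mathcal V}$, the local average is
$$\overline{u_v}=(Pu)_v=d_v^{-1}\sum_{w\in\mathcal N_v}u_w.$$
The operator $P$ is self-adjoint for the inner product $\langle u,u'\rangle_d=\sum_vd_vu_vu'_v$, whose norm we denote by $\|\cdot\|_d$.

## 2. SIGNAL MODEL

Node $v$ holds $A_v\in\mathbb R^{m\times n}$ and
$$y_v=A_vx_v^\star+\eta_v,\tag{1}$$
where all the $x_v^\star$ have the same support $\Omega$, of size $k\ge1$.

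In Section 3 the data $A_v,y_v$ are arbitrary. Section 4 uses the *Gaussian model*: the signals are deterministic, the entries of $A_v$ are $N(0,1/m)$, those of $\eta_v$ are $N(0,\sigma_v^2/m)$ with $\sigma_v\ge0$, and all these entries are independent. The difficulty of an instance is measured by
$$K=\max_{v\in\mathcal V}\frac{\|x_v^\star\|^2+\sigma_v^2}{\min_{i\in\Omega}|x^\star_{v,i}|^2}\ \ge k.\tag{2}$$
Thus $K=O(k)$ when the non-zero entries at each node have comparable magnitudes and $\sigma_v=O(\|x_v^\star\|)$.

## 3. DISTRIBUTED ITERATIVE THRESHOLDING

Fix positive parameters $\lambda,\mu,\tau_v$. For $X=(x_v)_{v\in\mathcal V}$, let $L_v(x)=\tau_v\|y_v-A_vx\|^2+2\lambda\|x\|_1$ and
$$F(X)=\sum_{v}d_v\Big\{L_v(x_v)+\mu\|x_v\|_0+\frac{\mu}{d_v}\sum_{w\in\mathcal N_v}\big\|\mathbb 1(x_v)-\overline{\mathbb 1(x_w)}\big\|^2\Big\}.$$
On a $d$-regular graph, this is $d$ times the functional of [8].

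Let $u_i=(\mathbb 1(x_{v,i}))_{v\in\mathcal V}$. For binary $u$ we have $\sum_{v\in\mathcal N_w}(u_v-\overline{u_w})^2=d_w(\overline{u_w}-\overline{u_w}^{\,2})$. Exchanging the sums over $v$ and $w$, and using $\langle\mathbf 1,Pu\rangle_d=\langle\mathbf 1,u\rangle_d$, we obtain
$$F(X)=\sum_vd_vL_v(x_v)+\mu\sum_{i=1}^n\Phi(u_i),\tag{3}$$
where
$$\Phi(u)=2\langle\mathbf 1,u\rangle_d-\|Pu\|_d^2=\sum_wd_w\big(2\overline{u_w}-\overline{u_w}^{\,2}\big).$$
The first form of $\Phi$ shows that it is concave. The second shows that it strictly increases when a zero of a binary $u$ is changed to a one.

### 3.1. Algorithm

**Algorithm 1** (DiT [8]). Start from $\hat x_v(0)=0$ and $\hat s_v(0)=\mathbf 1$. For $t=0,1,\dots$, every node computes
$$z_v(t)=\hat x_v(t)+\tau_vA_v^\top\big(y_v-A_v\hat x_v(t)\big),\qquad g_{v,i}(t)=\sqrt{2\mu(1-\hat s_{v,i}(t))},$$
$$\hat x_{v,i}(t+1)=\begin{cases}z_{v,i}(t)-\lambda\operatorname{sgn}z_{v,i}(t)&\text{if }|z_{v,i}(t)|>\lambda+g_{v,i}(t),\\0&\text{otherwise,}\end{cases}$$
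$$\hat s_v(t+1)=\overline{\overline{\mathbb 1(\hat x_v(t+1))}}.$$

The double bar denotes two applications of $P$. We collect the estimates of all nodes in $\hat X(t)$ and $\hat S(t)$.

### 3.2. Convergence

**Theorem 1.** *Let $\mathcal G$ be any undirected graph, and let $\tau_v\|A_v\|^2\le1$ for all $v$. Then:*

*(a) $F(\hat X(t+1))\le F(\hat X(t))$ for $t\ge1$, and $\hat S(t+1)\ne\hat S(t)$ for at most $d_{\max}F(\hat X(1))/\mu$ values of $t\ge1$.*

*(b) $\operatorname{sgn}\hat X(t)$ is eventually constant.*

*(c) There are a local minimizer $X^\infty$ of $F$ and constants $C$ and $q<1$, depending on the instance, such that $\|\hat X(t)-X^\infty\|\le Cq^t$.*

*Conversely, for every $\theta\in(1,2)$ there is an instance on a regular graph, with $\tau_v\|A_v\|^2=\theta$, for which neither $\hat S(t)$ nor $\hat X(t)$ converges.*

The restriction $t\ge1$ in (a) is necessary even on regular graphs. Indeed, $\hat X(1)$ does not depend on $\mu$, so the first step increases $F$ if $\hat X(1)\neq0$ and $\mu$ is large.

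*Proof.* Put $M_v=I-\tau_vA_v^\top A_v\succeq0$ and $\Delta_v(t)=\hat x_v(t+1)-\hat x_v(t)$. Let $u_i(t)$ be the indicator vectors of $\hat X(t)$, and let $e_i(t)=u_i(t+1)-u_i(t)$. The concavity of $\Phi$ contributes a descent term that survives when $M_v$ is singular.

**Lemma 1.** *For $t\ge1$,*
$$F(\hat X(t))-F(\hat X(t+1))\ge\sum_vd_v\Delta_v(t)^\top M_v\Delta_v(t)+\mu\sum_i\|Pe_i(t)\|_d^2.\tag{4}$$

*Proof.* We omit $t$ and mark time $t+1$ by a plus sign. The value $\hat x_{v,i}^+$ minimizes
$$\phi_{v,i}(x)=(x-z_{v,i})^2+2\lambda|x|+g_{v,i}^2\mathbb 1(x).$$
Indeed, zero is optimal if $|z_{v,i}|\le\lambda$. Otherwise the best non-zero point improves on zero by $(|z_{v,i}|-\lambda)^2-g_{v,i}^2$. Expanding squares gives
$$\tau_v\|y_v-A_v\hat x_v^+\|^2-\tau_v\|y_v-A_v\hat x_v\|^2=\|\hat x_v^+-z_v\|^2-\|\hat x_v-z_v\|^2-\Delta_v^\top M_v\Delta_v,$$
$$\Phi(u_i^+)-\Phi(u_i)=2\langle\mathbf 1-P^2u_i,e_i\rangle_d-\|Pe_i\|_d^2.$$
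For $t\ge1$ we have $2\mu(\mathbf 1-P^2u_i)_v=g_{v,i}^2$. By (3), the left side of (4) therefore exceeds the right side by $\sum_{v,i}d_v[\phi_{v,i}(\hat x_{v,i})-\phi_{v,i}(\hat x^+_{v,i})]\ge0$. □

If $\hat S$ changes, then some $Pe_i\ne0$. Since $d_w(Pe_i)_w$ is an integer for each $w$, this gives $\|Pe_i\|_d^2\ge1/d_{\max}$. As $F\ge0$, part (a) follows.

Part (b) needs a further argument, because different supports can have the same averages and (4) does not control jumps in $\ker M_v$.

**Lemma 2.** *For each $v$, the vector $\operatorname{sgn}\hat x_v(t)$ is eventually constant.*

*Proof.* We omit $v$. By (a), the numbers $g_i=g_i(t)$ are constant for large $t$. By (4), $\sum_t\Delta(t)^\top M\Delta(t)<\infty$, so $M\Delta(t)\to0$. Hence
$$\zeta(t):=z(t)-z(t-1)=M\Delta(t-1)\to0.$$
Let $\chi_i(t)=\operatorname{sgn}\hat x_i(t+1)$. For large $t$, this is a fixed non-decreasing function of $z_i(t)$. Moreover, $\hat x_i(t+1)-g_i\chi_i(t)$ is the soft thresholding of $z_i(t)$ at level $\lambda+g_i$, which is a 1-Lipschitz function of $z_i(t)$. Consequently,
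$$\|\Delta(t)-\kappa(t)\|\le\|\zeta(t)\|,\qquad\text{where }\kappa_i(t):=g_i\big(\chi_i(t)-\chi_i(t-1)\big).$$
It follows that $M\kappa(t)\to0$. Since $\kappa(t)$ takes finitely many values, $M\kappa(t)=0$ for large $t$, and then
$$\sum_i\kappa_i(t)\zeta_i(t)=\kappa(t)^\top M\Delta(t-1)=0.$$
By monotonicity, each term with $\kappa_i(t)\ne0$ is strictly positive. Thus $\kappa(t)=0$, which settles the entries with $g_i>0$.

If $g_i=0$, then $\hat s_i(t)=1$ for all large $t$. Since $(P^2)_{vv}>0$, entry $i$ stays non-zero, so $|z_i(t)|>\lambda$ for all large $t$. A change of sign would require $|\zeta_i(t)|>2\lambda$, which eventually fails. □

To prove (c), fix $v$. Let $J$ be its final support and $\varsigma$ the final signs on $J$. For large $t$,
$$\hat x_J(t+1)=(I-\tau A_J^\top A_J)\hat x_J(t)+\tau A_J^\top y-\lambda\varsigma.$$
The matrix is symmetric, with spectrum in $[0,1]$. The iterates are bounded, because $2\lambda\|\hat x(t)\|_1\le F(\hat X(1))$. Hence the constant term has no component in the eigenspace of $1$, and the iterates converge geometrically. Their limit satisfies $\tau A_J^\top(y-Ax^\infty)=\lambda\varsigma$ and $\varsigma_ix_i^\infty\ge0$. It therefore minimizes the convex function $L_v$ over the vectors supported in $J$.

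Every $X$ close to $X^\infty$ has a support containing that of $X^\infty$. If the two supports are equal, then $F(X)\ge F(X^\infty)$ by (3). Otherwise $\sum_i\Phi(u_i)$ increases by at least a fixed positive amount, while the $L_v$ are continuous. So $X^\infty$ is a local minimizer.

For the converse, take a $d$-regular graph with $2-\theta<\sqrt{1-1/d}$, and let $n=m=1$, $A_w=1$ and $\tau_w=\theta$ at every node. Choose $\beta>\sqrt{2\mu}$ with $(2-\theta)\beta\le\sqrt{2\mu(1-1/d)}$. Put $y_v=(\lambda+\beta)/\theta$ at one node and $y_w=0$ at the others, whose estimates then remain zero.

We get $\hat x_v(1)=\beta$, $\hat s_v(1)=1/d$ and $z_v(1)=\lambda+(2-\theta)\beta$, so $\hat x_v(2)=\hat s_v(2)=0$. Next, $z_v(2)=\lambda+\beta$ gives $\hat x_v(3)=\beta$. Both sequences thus alternate between two distinct values. □

## 4. DETECTION RESULTS

### 4.1. Exact support detection

When $\mu$ is large, an index rejected by one node is rejected by all nodes within two hops at the next iteration. False indices are thus removed quickly. The difficulty is to show that no true index is ever rejected, at any node.

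For $\delta\in(0,1/18)$, define
$$\ell=\sqrt{\frac{2\log(n/\delta)}{V}},\qquad b=\sqrt{2\log\frac{kV}{\delta}},\qquad J_v=\Big\{j:|a_{v,j}^\top y_v|>\frac{\ell\|y_v\|}{\sqrt m}\Big\}.$$
We call the parameters *admissible* if, for every $v$,
$$\tau_v=\frac{\lambda\sqrt m}{\ell\|y_v\|},\qquad\tau_v\|A_v\|^2\le1,\qquad\tau_v\|A_{v,J_v}\|^2\le\frac1{V\sqrt m},\qquad\mu\ge8V^4\tau_v\|y_v\|^2.\tag{5}$$
With this choice of $\tau_v$, the inequalities hold whenever $\lambda$ is small enough and $\mu$ is large enough. They do not involve $k$, $K$ or the noise levels.

**Theorem 2.** *Let $\mathcal G$ be connected, with diameter $D$. In the Gaussian model, suppose that*
$$\sqrt m\ge\sqrt K(\ell+b)+150(\sqrt K+b).\tag{6}$$
*Then, with probability at least $1-18\delta$, every admissible choice of parameters gives*
$$\operatorname{sgn}\hat x_v(t)=\operatorname{sgn}x_v^\star\quad\text{and}\quad\hat s_v(t)=\mathbb 1(x_v^\star)$$
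*for all $v$ and all $t\ge T:=1+\lceil D/2\rceil$.*

*Proof.* We use three standard bounds, valid for $r>0$.

1. A standard normal variable exceeds $r$ in modulus with probability at most $e^{-r^2/2}$.
2. For $N\le m$, the singular values of an $m\times N$ matrix with independent $N(0,1/m)$ entries lie within $(\sqrt N+r)/\sqrt m$ of $1$, except with probability at most $2e^{-r^2/2}$ [15, Theorem II.13].
3. If $\omega$ is uniform on the unit sphere of an $N$-dimensional subspace and $\|h\|\le1$, then $\Pr(\sqrt N|h^\top\omega|>r)\le2e^{-r^2/2}$ [16, Lemma 2.2].

We first consider one node and omit $v$. Let $x\in\mathbb R^k$ be the non-zero part of $x^\star$, and put
$$\varsigma=\operatorname{sgn}x,\qquad W=A_\Omega,\qquad E=W^\top W-I,\qquad\psi(u)=Eu+W^\top\eta.$$
Let $R^2=\|x\|^2+\sigma^2$ and $\alpha=R/\sqrt K$, so that $\alpha\le\min_i|x_i|$. Finally, let $\epsilon=5(\sqrt k+b)/\sqrt m$ and $\epsilon'=5(\sqrt K+b)/\sqrt m$. By (6),
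$$\epsilon\le\epsilon'\le\frac1{30},\qquad(1+\epsilon)\frac{R(\ell+b)}{\sqrt m}\le(1-29\epsilon')\alpha.\tag{7}$$

**Lemma 3.** *With probability at least $1-17\delta/V$, we have $\|E\|\le\epsilon$, $\|y\|\le(1+\epsilon)R$, and*
$$|\psi(u)_i|\le\epsilon|x_i|+(1+\epsilon)\frac{Rb}{\sqrt m},\qquad|(E^j\psi(u))_i|\le23j\epsilon^j|x_i|\tag{8}$$
*for all $u\in\{x,\alpha\varsigma,-\alpha\varsigma\}$, $i\in\Omega$ and $j\ge1$.*

*Proof.* Let $p=e^{-b^2/2}=\delta/(kV)$. Write $\eta=\sigma a_0$ with $a_0\sim N(0,I/m)$, and let $\widetilde W=[W,a_0]$. By bound 2, except with probability $2p$,
$$\|\widetilde W^\top\widetilde W-I\|\le3(\sqrt{k+1}+b)/\sqrt m\le\epsilon.$$
This gives the bounds on $E$ and $y$, as well as $\|a_i\|\le1+\epsilon$. It also gives $\|\psi(u)\|\le\epsilon R$, because $|u_i|\le|x_i|$ and $\psi(u)$ consists of the first $k$ entries of $(\widetilde W^\top\widetilde W-I)(u,\sigma)$.

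Next, $\psi(u)_i=E_{ii}u_i+a_i^\top(\sum_{l\ne i}u_la_l+\eta)$. Given $a_i$, the last term is a centered Gaussian with standard deviation at most $\|a_i\|R/\sqrt m$. By bound 1, the first inequality in (8) holds for all $u$ and $i$ outside a further event of probability at most $3kp$.

For the second inequality, let $Q$ be orthogonal with $Qu=u$. Replacing $W$ by $WQ$ preserves the law of $(W,\eta)$ and replaces $E^j\psi(u)$ by $Q^\top E^j\psi(u)$. Hence the component of $E^j\psi(u)$ orthogonal to $u$ equals its length times a vector $\omega$ that is uniform on the unit sphere of $u^\perp$. If $k=1$, take $\omega=0$.

By bound 3, $\sqrt k|\omega_i|\le b\sqrt{2j}$ except with probability $2p^j$. These probabilities sum over $u,i,j$ to at most $12kp$. We also have $\sqrt k|u_i|/\|u\|\le|x_i|/\alpha$, and both $|u_i|/\|u\|$ and $|\omega_i|$ are at most $1$. Therefore
$$|(E^j\psi(u))_i|\le\epsilon^{j+1}R\Big(\frac{|u_i|}{\|u\|}+|\omega_i|\Big)\le\epsilon^j\frac{5R}{\sqrt m}\Big(\frac{|x_i|}{\alpha}+b\sqrt{2j}+2b\Big).$$
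Since $b\ge1$ and $Rb/\sqrt m\le\alpha\le|x_i|$, this is at most $5(3+\sqrt{2j})\epsilon^j|x_i|\le23j\epsilon^j|x_i|$. The total failure probability is at most $17kp$. □

This single event controls the iteration restricted to $\Omega$ at all times and for all step sizes up to $1$.

**Lemma 4.** *Let $\lambda'=\ell\|y\|/\sqrt m$ and $c=W^\top y-\lambda'\varsigma$. For $\tau\in(0,1]$ and $t\ge1$, put*
$$\xi(t)=\tau\sum_{r=0}^{t-1}(I-\tau W^\top W)^rc,\qquad\gamma_0(t)=1-(1-\tau)^t.$$
*On the event of Lemma 3, $\varsigma_i\xi_i(t)\ge15\gamma_0(t)R/\sqrt m$ for all $i\in\Omega$.*

*Proof.* Expanding the powers of $(1-\tau)I-\tau E$ gives $\xi(t)=\sum_{j\ge0}\gamma_j(-E)^jc$, where
$$\gamma_j=\sum_{r=j}^{t-1}\binom rj\tau^{j+1}(1-\tau)^{r-j}.$$
This is the probability of at least $j+1$ successes in $t$ independent trials with success probability $\tau$. Thus $\gamma_0(t)=\gamma_0\ge\gamma_1\ge\dots\ge0$. From $c=x-\lambda'\varsigma+\psi(x)$ and $E(x-\lambda'\varsigma)=\psi(x)-\psi(\lambda'\varsigma)$, we obtain
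$$\xi(t)=\gamma_0(x-\lambda'\varsigma)+\sum_{j\ge0}(-E)^j\big[(\gamma_j-\gamma_{j+1})\psi(x)+\gamma_{j+1}\psi(\lambda'\varsigma)\big].$$
By (7), $\lambda'\le\alpha$. Since $\psi$ is affine, the bracket is $\gamma_j$ times a convex combination of $\psi(x)$ and $\psi(\pm\alpha\varsigma)$. Using (7), (8) and $\sum_{j\ge1}23j\epsilon^j\le25\epsilon$, we conclude that
$$\frac{\varsigma_i\xi_i(t)}{\gamma_0}\ge(1-26\epsilon)|x_i|-(1+\epsilon)\frac{R(\ell+b)}{\sqrt m}\ge3\epsilon'\alpha\ge\frac{15R}{\sqrt m}.\qquad\square$$

We now return to the network. For $j\notin\Omega$, the $V$ variables $\sqrt m\,a_{v,j}^\top y_v/\|y_v\|$ are independent standard normals. So $j$ belongs to every $J_v$ with probability at most $e^{-V\ell^2/2}=\delta/n$. With probability at least $1-18\delta$, the event of Lemma 3 thus holds at all nodes, and every $j\notin\Omega$ lies outside some $J_w$. The rest of the proof is deterministic.

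By (5), $\lambda=\tau_v\lambda'_v$, so $\hat x_v(1)$ has support $J_v$. Lemma 4 with $t=\tau=1$ gives $\varsigma_ic_i>0$. Hence $\Omega\subseteq J_v$, and $\hat x_v(1)$ has the correct signs on $\Omega$. In particular, $\|A_{v,J_v}\|^2\ge1/2$. Since $T\le V$, (5) then gives $\tau_vT\le2/\sqrt m\le1$.

We prove the following by induction on $t\ge1$.

- **(i)** $\operatorname{sgn}\hat x_{v,i}(t)=\operatorname{sgn}x^\star_{v,i}$ for all $v$ and all $i\in\Omega$.
- **(ii)** If $j\notin J_w$, then $\hat x_{v,j}(t)=0$ at every node $v$ within distance $2(t-1)$ of $w$.

These statements imply the theorem, and we have just checked them for $t=1$. Assume that they hold up to time $t$. Fix $v$ and omit it from the notation. For $r\le t$, the support of $\hat x(r)$ lies in $J$, and it equals $\Omega$ if $r\ge T$.

*Size of the iterates.* Thresholding does not increase any modulus, so $\|\hat x(r+1)\|\le\|\hat x(r)\|+\tau\|A_J\|\|y\|$ for $r<t$. By (5),
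$$\|A_J\|\,\|\hat x(r)\|\le\|y\|/\sqrt m\qquad\text{for }r\le\min(t,T).\tag{9}$$
For $T\le r<t$ we have instead
$$\|\hat x(r+1)\|\le\big(1-\tau(1-\epsilon)\big)\|\hat x(r)\|+\tau(1+\epsilon)\|y\|.$$
This preserves the bound $\|\hat x(r)\|\le2\|y\|$, which (9) gives at $r=T$. In both ranges the residual is bounded, and $\|y-A\hat x(r)\|\le4\|y\|$ for all $r\le t$.

*Statement (ii) at time $t+1$.* Let $j\notin J_w$, so that $j\notin\Omega$. Each gradient step up to time $t$ changes entry $j$ by at most $4\tau\|A\|\|y\|\le4\sqrt\tau\|y\|$. This entry is zero at time $0$, and also at time $t$ if $t\ge T$. Hence, by (5),
$$|z_j(t)|\le4T\sqrt\tau\|y\|\le\sqrt{2\mu}/V.$$
Suppose that $v$ is within distance $2t$ of $w$. By (ii), entry $j$ vanishes at time $t$ at some node $v'$ within two hops of $v$. Then $1-\hat s_j(t)\ge(P^2)_{vv'}\ge V^{-2}$. It follows that $g_j(t)\ge\sqrt{2\mu}/V$, and so $\hat x_j(t+1)=0$.

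*Statement (i) at time $t+1$.* Let $f(r)=W^\top A_{\Omega^c}\hat x_{\Omega^c}(r)$ for $r\le t$. By (9), $\|f(r)\|\le2R/\sqrt m$ for $r<T$, while $f(r)=0$ for $r\ge T$. We have
$$z_\Omega(r)-\lambda\varsigma=(I-\tau W^\top W)\hat x_\Omega(r)+\tau c-\tau f(r),$$
and by (i) the left side equals $\hat x_\Omega(r+1)$ for $r<t$. Unrolling this recursion gives
$$\|z_\Omega(t)-\lambda\varsigma-\xi(t+1)\|\le\tau\min(t+1,T)\frac{2R}{\sqrt m}\le4\gamma_0(t+1)\frac R{\sqrt m}.$$
The last inequality uses $\tau T\le1$ and the bound $1-(1-\tau)^r\ge\tau r/2$ for $\tau r\le1$. Lemma 4 now gives $\varsigma_iz_i(t)>\lambda$ for $i\in\Omega$. Since (i) holds at every node at time $t$, we have $g_i(t)=0$. Therefore $\hat x_i(t+1)$ has sign $\varsigma_i$, which completes the induction. □

For example, fix $\delta$ and take $K=O(k)$ and $V=\lceil\log n\rceil$. Then $m=O(k\log(k\log n))$ suffices on every connected graph, including a path. For $k=n^{o(1)}$, this is of smaller order than the $k\log(n/k)$ measurements required by the RIP.

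### 4.2. Comparison with centralized detection

Let $k\to\infty$ with $k\le n/2$, and let $V\ge1$ be arbitrary. Suppose that all non-zero entries have modulus $\alpha$, that $\sigma_v=\sigma$ at all nodes, and that the signal-to-noise ratio $\rho=k\alpha^2/\sigma^2$ stays bounded. Put
$$\ell_0^2=\frac{2\log n}V,\qquad b_0^2=2\log(kV).$$
With $\delta=1/\log k$, Theorem 2 shows that admissibly tuned DiT succeeds with probability tending to one for some
$$m=(1+o(1))K(\ell_0+b_0)^2.\tag{10}$$
The next bound adapts the usual single-sensor arguments [12, 17].

**Proposition 1.** *In this setting, consider any estimator of $(\operatorname{sgn}x_v^\star)_v$ that has access to all matrices and measurements. If its worst-case error probability tends to zero, then*
$$m\ge(1-o(1))\frac K{1+\rho}\max(\ell_0^2,b_0^2).\tag{11}$$

*Proof.* Let $K_0=\sigma^2/\alpha^2=K/(1+\rho)$, and note that $K_0\to\infty$.

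First make all signs positive, reveal $k-1$ indices, and draw the last index uniformly. Given the matrices, the $mV$ measurements carry at most $\frac{mV}2\log(1+1/K_0)\le mV/(2K_0)$ nats about that index. Fano's inequality gives $m\ge(1-o(1))K_0\ell_0^2$.

Next reveal $\Omega$ and draw the $kV$ signs independently and uniformly. Suppose that $m\le(1-\beta)^2K_0b_0^2$ along a subsequence, for some $\beta\in(0,1)$. After multiplying (1) by $\sqrt m$, increasing $m$ only adds rows, which an estimator may ignore. We may therefore take $m=\lceil(1-\beta)^2K_0b_0^2\rceil$, so that $b_0^2=o(m)$.

The optimal estimator is maximum likelihood. It fails if flipping one true sign $\varsigma_{v,i}$ lowers the residual, that is, if $-\varsigma_{v,i}a_{v,i}^\top\eta_v>\alpha\|a_{v,i}\|^2$. Given the signs and the noise, this condition reads
$$G_{v,i}>\frac{\alpha\,(G_{v,i}^2+Z_{v,i})}{\|\eta_v\|\sqrt m},$$
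where the variables $G_{v,i}\sim N(0,1)$ and $Z_{v,i}\sim\chi^2_{m-1}$ are all independent.

With probability tending to one, at least half of the nodes have $\|\eta_v\|\ge(1-\beta/4)\sigma$. At these nodes, for large $k$, the condition holds whenever $Z_{v,i}\le m$ and $(1-\beta/2)b_0\le G_{v,i}\le b_0$. This gives at least $kV/2$ independent events, each of probability $(kV)^{-(1-\beta/2)^2-o(1)}$. One of them occurs with probability tending to one, a contradiction. □

The ratio of (10) to (11) is at most $(4+o(1))(1+\rho)$. It tends to $1$ if $\rho\to0$ and $V\log(kV)/\log n$ tends to either $0$ or $\infty$. In these two regimes, DiT attains the centralized threshold for the signed support, including its constant, on every connected graph.

## 5. CONCLUSIONS

We have shown that DiT converges linearly on every undirected graph when $\tau_v\|A_v\|^2\le1$, and that no larger constant works for all graphs. In the Gaussian model on a connected graph, under (5) and (6), it also finds the true signed support with high probability after $1+\lceil D/2\rceil$ iterations.

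The detection guarantee uses a large consensus weight $\mu$, and it weakens, through $K$, when some non-zero entries are very small. We do not know whether DiT needs the term $\log(kV)$ in the absence of noise.
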